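\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The Margin VC Dimension Determines\\ How Many Support Vectors an SVM Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number of support vectors needed to retain a fraction $1-\gamma$ of the margin $l$ of a Support Vector Machine (SVM). Let $V(t)$ be the largest number of data points that hyperplanes can shatter with margin $t$. We show that $2V(\sqrt\gamma\,l)$ support vectors always suffice. For points of norm at most $L$ this recovers the coreset bound $O(L^2/(\gamma l^2))$, and it is polynomially smaller for Sobolev kernels and exponentially smaller for Gaussian kernels in fixed input dimension. On every convex domain of diameter greater than $6l$ the bound is optimal, up to absolute constants in its value and its argument. For non-separable data, $2V(\gamma l)$ support vectors suffice without increasing any slack, whatever the number of outliers, and a single outlier can force this change of scale. We also give an algorithm with a working set of size $O(V(\sqrt\gamma\,l))$, and matching bounds for regression.
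\end{abstract}

\section{Introduction}\label{sec:intro}

Let $D=\{(x_i,y_i),\ i=1,\dots,n\}$ be a training set in which both labels $y_i=\pm1$ occur. The points lie in a real Hilbert space $\cH$ of dimension $d\le\infty$, which may be the feature space of a kernel, and satisfy $\|x_i\|\le L$ for some $L>0$. Write $X=\{x_1,\dots,x_n\}$. The margin of a hyperplane $(w,b)$ is $\min_i y_i(w\cdot x_i+b)/\|w\|$. For separable data the largest margin $l^*$ is found by solving~\cite{Vapnik}

\noindent\textbf{SVM-1:}
\[
\max_{w,b,l}\ l\qquad\text{s.t.}\quad y_i(w\cdot x_i+b)\ge l,\ \ i=1,\dots,n,\qquad\|w\|\le1 .
\]
The optimal normal has the form
\begin{equation}\label{eq:w}
w_\alpha=\sum_i\alpha_iy_ix_i,\qquad
\alpha\in\cA:=\Big\{\alpha\in\mathbb R^n:\ \alpha\ge0,\ \sum_i\alpha_iy_i=0\Big\}.
\end{equation}
The points with $\alpha_i>0$ are the support vectors (SVs) of the expansion. The least number of SVs in an optimal solution is the \emph{combinatorial dimension} $\Delta$, which governs the size of the subproblems in sampling algorithms for SVMs~\cite{BDW}. It is at most $d+1$, but with a kernel it can equal $n$. One therefore gives up a little of the margin.

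\begin{definition}[Approximate combinatorial dimension]
For $0<\gamma<1$, let $\Delta_\gamma(D)$ be the least number of SVs of a hyperplane $(w_\alpha,b)$, $\alpha\in\cA$, whose margin on $D$ is at least $(1-\gamma)l^*$.
\end{definition}

The main result of Jethava, Suresh, Bhattacharyya and Hariharan~\cite[Theorems 2 and 3]{JSBH} states that
\begin{equation}\label{eq:old}
\frac{8}{\gamma^2}\Big(1+\frac{1+L^2}{2l^*}\Big)^2\log\frac{4n}{\delta}\;+\;\kappa n
\end{equation}
SVs preserve the margin in this sense with probability $1-\delta$. Here $\kappa n=O(\log n)$ is the number of outliers whose removal makes the data separable. For separable data the theory of coresets gives the better bound $O(L^2/(\gamma l^{*2}))$, which is optimal as a function of $L$, $l^*$ and $\gamma$~\cite{HRZ,Clarkson,GJ}. The examples that attain it are high dimensional regular simplices. The bound is the same for all kernels with $K(u,u)=1$, whether or not their feature vectors can form such a simplex.

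The main contribution of this paper is the inequality
\[
\Delta_\gamma(D)\le 2\,V_X(\sqrt\gamma\,l^*)
\]
(Theorem~\ref{thm:sep}), where $V_X(t)$ is the largest number of points of $X$ that can be shattered with margin $t$. It holds for every separable data set. Since $V_X(t)=O(1+\min\{d,L^2/t^2\})$, it contains the dimension bound and the coreset bound up to a constant, and for standard kernels it is of smaller order than both (Corollary~\ref{cor:kernel}). The second contribution is a converse (Theorem~\ref{thm:lower}). For every bounded convex $\Omega\subset\cH$ of diameter greater than $6l$, and every $\gamma<1/2$,
\[
\tfrac14\,V_\Omega(15\sqrt\gamma\,l)\ \le\ \max_D\Delta_\gamma(D)\ \le\ 2\,V_\Omega(\sqrt\gamma\,l),
\]
where $D$ ranges over the data sets in $\Omega$ with margin at least $l$. We obtain bounds of the same kind for almost separable data and for regression. Neither $\log n$ nor $\kappa n$ appears in them.

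Section~\ref{sec:past} collects the facts about shattering that we need and reviews earlier bounds. Section~\ref{sec:class} treats classification and Section~\ref{sec:reg} treats regression. Section~\ref{sec:concl} concludes.

\section{Past Work}\label{sec:past}

We first recall the margin version of the VC dimension. We then describe what is known about classifiers with few support vectors.

\subsection{Shattering with a margin}

\begin{definition}[Margin VC dimension]
Let $t>0$. A finite set $Z\subset\cH$ is \emph{$t$-shattered} if for every $\sigma:Z\to\{\pm1\}$ there are $w,b$ with $\|w\|\le1$ and $\sigma(z)(w\cdot z+b)\ge t$ for all $z\in Z$. For a nonempty bounded $\Omega\subset\cH$, let $V_\Omega(t)$ be the largest size of a $t$-shattered subset of $\Omega$.
\end{definition}

This is the fat-shattering dimension of affine functions with a common threshold. It is at least $1$, nondecreasing in $\Omega$ and nonincreasing in $t$. Inside a ball of radius $L$ it is $O(1+\min\{d,L^2/t^2\})$~\cite{Vapnik}.

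Call a vector $\delta$ \emph{balanced} if $\sum_i\delta_i=0$. The following criterion is standard; see~\cite{MS} for its version for linear functionals.

\begin{lemma}\label{lem:shatter}
Points $z_1,\dots,z_m$ are distinct and $t$-shattered if and only if $\|\sum_i\delta_iz_i\|\ge t\|\delta\|_1$ for every balanced $\delta$.
\end{lemma}
\begin{proof}
If the points are shattered, choose $(w,b)$ for the signs of $\delta$. Then $\|\sum\delta_iz_i\|\ge\sum\delta_i(w\cdot z_i+b)\ge t\|\delta\|_1$. Conversely, the inequality implies that the points are distinct, and that for each nonconstant labeling the convex hulls of the two classes are at distance at least $2t$. The perpendicular bisector of a closest pair of points of the two hulls then has margin at least $t$. For constant labelings take $w=0$ and $b=\pm t$.
\end{proof}

\begin{corollary}\label{cor:width}
If every point of $\Omega$ is at distance less than $t$ from a fixed subspace of dimension $q$, then $V_\Omega(t)\le q+1$.
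\end{corollary}
\begin{proof}
The projections of any $q+2$ points $z_i$ onto the subspace are annihilated by some balanced $\delta\ne0$. For this $\delta$ we have $\|\sum\delta_iz_i\|<t\|\delta\|_1$.
\end{proof}

Our argument will produce a stronger, Euclidean inequality. For $\tau>0$, call a family $z_1,\dots,z_m$ \emph{$\tau$-spread} if $\|\sum\delta_iz_i\|^2\ge\tau\|\delta\|_2^2$ for every balanced $\delta$. Subfamilies of a $\tau$-spread family are $\tau$-spread.

\begin{lemma}\label{lem:spread}
A $\tau$-spread family of $m\ge1$ points of norm at most $L$ is affinely independent, is $\sqrt{\tau/m}$-shattered, and satisfies $(m-1)\tau\le mL^2$.
\end{lemma}
\begin{proof}
Independence is immediate. Shattering follows from Lemma~\ref{lem:shatter} and $\|\delta\|_2^2\ge\|\delta\|_1^2/m$. The Gram matrix has at least $m-1$ eigenvalues that are at least $\tau$, and its trace is at most $mL^2$.
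\end{proof}

\subsection{Classifiers with few support vectors}

Balc\'azar, Dai and Watanabe~\cite{BDW} brought the combinatorial dimension into SVM training, and~\cite{JSBH} estimated its approximate version through random projections. We do not use the projection argument. We count SVs as nonzero multipliers, as in the definition of $\Delta$ in~\cite{JSBH}. The number of points lying exactly on the supporting hyperplanes, which is also considered there, can be bounded only in general position.

The closest results are the coreset bounds of Har-Peled, Roth and Zimak~\cite{HRZ}, Clarkson~\cite{Clarkson}, and G\"artner and Jaggi~\cite{GJ}. In~\cite{GJ}, a subset of a point set $P$ is a $\gamma$-coreset if its convex hull contains a point $x$ with $p\cdot x\ge(1-\gamma)\|x\|^2$ for all $p\in P$. For two classes one uses differences of positive and negative points. They prove that coresets of size $\lceil(1+o(1))E^*/\gamma\rceil$ exist and that this is best possible. The excentricity $E^*$ is a squared ratio of radius to distance, of order $L^2/l^{*2}$ in the worst case.

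For non-separable data, Cotter, Shalev-Shwartz and Srebro~\cite{CSS} sparsify a trained classifier to $O(L^2/l^2)$ terms while losing a constant fraction of the margin $l$. We borrow their device of asking each point only for the margin, truncated at $l$, that the trained classifier gives it. For general function classes, Hanneke, Kontorovich and Sadigurschi~\cite{HKS} construct approximate compression schemes whose size involves the product of the fat-shattering dimension and its dual.

Smoothness of the kernel has been exploited in approximation theory. For Sobolev kernels of order $s$ in $p$ variables, Santin, Wenzel and Haasdonk~\cite{SWH} show that greedy interpolation at $k$ points has uniform error $O(k^{-s/p})$. Applied directly to the SVM solution, this gives $O((\gamma l^*)^{-p/s})$ terms. Combined with the rates of Siegel and Xu~\cite{SX} for the orthogonal greedy algorithm, it leads to the exponent in part 1 of Corollary~\ref{cor:kernel}. However, the coefficients of an interpolant have arbitrary signs, so this route gives neither an element of $\cA$ nor a coreset. It also rests on the decay of entropy numbers, whereas our bound uses one combinatorial quantity at one scale.

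Our proof adds the minimax concave penalty of Zhang~\cite{Zhang} to the SVM dual. Concave minimization was used to reduce the number of SVs in practice by Fung, Mangasarian and Smola~\cite{FMS}. The idea that second order optimality under such a penalty forces sparsity appears, for linear regression, in Liu, Yao, Li and Ye~\cite{LYLY}. Our observation is that in the SVM dual the second order condition exhibits a shattered set.

\section{Classification}\label{sec:class}

Section~\ref{sub:sep} proves a sparsification lemma and the main theorem. Section~\ref{sub:almost} applies the lemma to almost separable data and evaluates the bounds for two families of kernels. Section~\ref{sub:lower} contains the lower bounds and Section~\ref{sub:alg} the algorithm. The upper bounds are stated in terms of the nonincreasing function
\begin{equation}\label{eq:k}
k_X(t)=\min\Big\{\,2V_X(t),\ \ \Big(1+\frac Lt\Big)^2,\ \ d+1\Big\}.
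\end{equation}

\subsection{Linearly separable data}\label{sub:sep}

We penalize the dual objective by a function that is strictly concave on small multipliers. Its slope is small, so a minimizer nearly satisfies the constraints of the SVM. There are few large multipliers because the sum of all multipliers is bounded. There are few small ones because, at a minimum, the quadratic part of the objective must outweigh the concavity of the penalty, and this makes the corresponding points spread.

The lemma below allows a different target $c_i$ at each point. It also allows repeated points and any labels.

\begin{lemma}\label{lem:main}
Suppose that $\|w^*\|\le1$ and $y_i(w^*\cdot x_i+b^*)\ge c_i$ for all $i$, where $c_i\in\mathbb R$. Let $\eta>0$, $\theta=\max\{\eta,\min_ic_i\}$ and $t=\sqrt{\eta\theta}$. Then there are $b\in\mathbb R$ and $\alpha\in\cA$, with at most $k_X(t)$ positive entries, such that $\|w_\alpha\|\le1$ and
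\[
y_i(w_\alpha\cdot x_i+b)\ge c_i-\eta\ \text{ for all }i,\qquad
y_i(w_\alpha\cdot x_i+b)\le c_i\ \text{ whenever }\alpha_i>0 .
\]
\end{lemma}
\begin{proof}
If $\min_ic_i\ge\eta$ (case A), put $\lambda=0$ and $\mu=\eta$. Otherwise (case B), put $\lambda=\mu=\eta/2$. Fix $\tau>0$, to be chosen at the end, and define
\begin{equation}\label{eq:Phi}
\phi(s)=\int_0^s\big(\lambda+\max\{\mu-\tau u,0\}\big)\,du,\qquad
F(\alpha)=\tfrac12\|w_\alpha\|^2-\sum_ic_i\alpha_i+\sum_i\phi(\alpha_i).
\end{equation}
The function $\phi$ is continuously differentiable, and $\lambda\le\phi'\le\eta$ on $[0,\infty)$. On $[0,a]$, where $a=\mu/\tau$, it is a quadratic with second derivative $-\tau$.

\emph{Existence of a minimizer.} Multiplying the hypothesis by $\alpha_i$ and summing gives
\begin{equation}\label{eq:weak}
\sum_ic_i\alpha_i\le w^*\cdot w_\alpha\le\|w_\alpha\|\qquad(\alpha\in\cA).
\end{equation}
Hence $F(\alpha)\ge\frac12\|w_\alpha\|^2-\|w_\alpha\|+\lambda\|\alpha\|_1$. If $F(\alpha)\le0$, it follows that $\|w_\alpha\|\le2$ and $\lambda\|\alpha\|_1\le\frac12$. This bounds $\|\alpha\|_1$ in case B. In case A, (\ref{eq:weak}) gives $\theta\|\alpha\|_1\le2$. Since $F(0)=0$, the function $F$ attains its minimum on $\cA$. Let $\alpha$ be a minimizer and let $w=w_\alpha$.

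\emph{First order conditions.} The constraints defining $\cA$ are linear, so the KKT conditions are necessary even though $F$ is not convex. There is thus a multiplier $b$ for the equality constraint such that
\begin{equation}\label{eq:kkt}
y_i(w\cdot x_i+b)\ge c_i-\phi'(\alpha_i),\qquad\text{with equality if }\alpha_i>0 .
\end{equation}
This proves the two displayed inequalities of the lemma. Multiply (\ref{eq:kkt}) by $\alpha_i$, sum, and use (\ref{eq:weak}):
\[
\|w\|^2=\sum_i\alpha_i\big(c_i-\phi'(\alpha_i)\big)\le\|w\|-\lambda\|\alpha\|_1 .
\]
Therefore $\|w\|\le1$ and $\lambda\|\alpha\|_1\le\frac14$. In case B we obtain $\|\alpha\|_1\le1/(2\eta)$. In case A, (\ref{eq:weak}) gives $\|\alpha\|_1\le1/\theta$. Both statements read $\|\alpha\|_1\le\mu/t^2$.

Split the support into the \emph{heavy} indices $H=\{i:\alpha_i\ge a\}$ and the \emph{light} indices $J=\{i:0<\alpha_i<a\}$. Then
\begin{equation}\label{eq:heavy}
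|H|\le\tau/t^2,\qquad\text{and the inequality is strict if }J\ne\emptyset .
\end{equation}

\emph{Second order condition.} Let $\delta$ be balanced and supported on $J$. For small $|s|$ the vector $(\alpha_i+sy_i\delta_i)_i$ lies in $\cA$, and its coordinates in $J$ stay in $(0,a)$. Along this line $F$ is a quadratic in $s$ with second derivative
\begin{equation}\label{eq:second}
\Big\|\sum_i\delta_ix_i\Big\|^2-\tau\|\delta\|_2^2 .
\end{equation}
Since $s=0$ is a minimum, (\ref{eq:second}) is nonnegative. So the family $(x_i)_{i\in J}$ is $\tau$-spread.

\emph{Choice of $\tau$.} Each term in (\ref{eq:k}) comes from one choice, together with Lemma~\ref{lem:spread} and (\ref{eq:heavy}).
\begin{itemize}
\item Let $V=V_X(t)$ and $\tau=(V+1)t^2$. Any $V+1$ light points would be $t$-shattered, so $|J|\le V$. If $J\ne\emptyset$ then $|H|\le V$. If $J=\emptyset$ then $|H|\le V+1\le2V$. In both cases $|H|+|J|\le2V$.
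\item Let $\tau=L^2+Lt$. Then $|J|\le\tau/(\tau-L^2)=1+L/t$ and $|H|\le L^2/t^2+L/t$. The sum is at most $(1+L/t)^2$.
\item Let $\tau<t^2$. Then $H=\emptyset$, and $|J|\le d+1$ by affine independence.\qedhere
\end{itemize}
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:sep}
Let $D$ be separable with optimal margin $l^*$, and let $0<\gamma<1$. There is a hyperplane $h=(w_\alpha,b)$, with $\alpha\in\cA$ and $\|w_\alpha\|\le1$, such that:
\begin{enumerate}
\item $y_i(w_\alpha\cdot x_i+b)\ge(1-\gamma)l^*$ for all $i$, so $h$ has margin at least $(1-\gamma)l^*$;
\item $y_i(w_\alpha\cdot x_i+b)\le l^*$ at every support vector;
\item $h$ has at most $k_X(\sqrt\gamma\,l^*)\le2V_X(\sqrt\gamma\,l^*)$ support vectors.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:main} to the solution of SVM-1, with $c_i=l^*$ and $\eta=\gamma l^*$. Then $\theta=l^*$ and $t=\sqrt\gamma\,l^*$. Condition 1 forces $w_\alpha\ne0$, because both labels occur.
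\end{proof}

The SVs form a $\gamma$-coreset in the sense of~\cite{GJ}. Indeed, $x=2w_\alpha/\|\alpha\|_1$ is a convex combination of positive SVs minus a convex combination of negative SVs. Summing condition 2 with weights $\alpha_i$ gives $\|w_\alpha\|^2\le l^*\|\alpha\|_1$. Hence, whenever $y_i=1$ and $y_j=-1$,
\begin{equation}\label{eq:coreset}
\frac{(x_i-x_j)\cdot x}{\|x\|}\ \ge\ \frac{2(1-\gamma)l^*}{\|w_\alpha\|}\ \ge\ (1-\gamma)\|x\| .
\end{equation}

The hyperplane $h$ need not be the exact SVM of its own support vectors. That property can be had at a smaller scale.

\begin{corollary}\label{cor:retrain}
There is $S\subseteq D$ with $|S|\le k_X\big(\gamma l^{*2}/(3L)\big)$ such that the solution of SVM-1 on $S$ has margin at least $(1-\gamma)l^*$ on all of $D$.
\end{corollary}
\begin{proof}
Since $l^*\le L$, we may apply Theorem~\ref{thm:sep} with $\gamma'=(\gamma l^*/3L)^2$. Let $S$ be the set of SVs. The least value of the left side of (\ref{eq:coreset}) is at most $2l^*$. So the optimal margin of $S$ is at most $\|x\|/2\le l^*/(1-\gamma')$.

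Let $f^*$ and $f_S$ be the optimal affine functions for $D$ and $S$, scaled so that the least value of $y_if(x_i)$ on the respective set is $1$. Their normals satisfy $\|u^*\|=1/l^*$ and $(1-\gamma')/l^*\le\|u_S\|\le1/l^*$. Now $u_S$ is the point of least norm in the convex set of normals feasible for $S$, and this set contains $u^*$. Hence
\[
\|u^*-u_S\|^2\le\|u^*\|^2-\|u_S\|^2\le2\gamma'/l^{*2}.
\]
Each class of $S$ has a point with $y_if_S(x_i)=1\le y_if^*(x_i)$, so $f_S-f^*$ vanishes somewhere on the segment between these two points. Therefore $|f_S-f^*|\le2L\sqrt{2\gamma'}/l^*\le\gamma$ on $X$, and $y_if_S(x_i)\ge1-\gamma$ for all $i$.
\end{proof}

\subsection{Almost separable data}\label{sub:almost}

As in~\cite{JSBH}, we use the generalized optimal hyperplane formulation. We normalize it so that the given number $l>0$ is the geometric margin.

\noindent\textbf{SVM-2:}
\[
\min_{w,b,\xi}\ \sum_i\xi_i\qquad\text{s.t.}\quad y_i(w\cdot x_i+b)\ge l-\xi_i,\quad\xi_i\ge0,\quad\|w\|\le1 .
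\]
The points with $\xi_i>0$ are the outliers. The next theorem places no limit on their number.

\begin{theorem}\label{thm:almost}
Let $(w^*,b^*,\xi^*)$ be feasible for SVM-2, and let $0<\gamma<1$. Each of the following is achieved by some $(w_\alpha,b)$ with $\alpha\in\cA$ and $\|w_\alpha\|\le1$:
\begin{enumerate}
\item there are at most $k_X(\sqrt\gamma\,l)$ support vectors, and $y_i(w_\alpha\cdot x_i+b)\ge(1-\gamma)l$ whenever $\xi_i^*=0$;
\item there are at most $k_X(\gamma l)$ support vectors, and $y_i(w_\alpha\cdot x_i+b)\ge(1-\gamma)l-\xi_i^*$ for every $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:main} with $\eta=\gamma l$. For part 1, apply it to the points with $\xi^*_i=0$, with $c_i=l$. For part 2, apply it to all points, with $c_i=l-\xi_i^*$, and note that $t\ge\eta$.
\end{proof}

Since $1+L^2\ge2L$ and $k_X(\gamma l)\le\gamma^{-2}(1+L/l)^2$, even part 2 improves (\ref{eq:old}) by a factor of at least $8\log(4n/\delta)$, and it removes the term $\kappa n$.

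\paragraph{Using a non-linear kernel:} Let $x_i=\Psi(u_i)$, where $\Psi$ is the feature map of a kernel on $[0,1]^p$. The estimates of $V_X$ used below are of a known type; see~\cite{Belkin} for smooth radial kernels.

\begin{corollary}\label{cor:kernel}
Let $D$ be separable and $t=\sqrt\gamma\,l^*\le1/10$. With constants that depend only on the kernel and on $p$:
\begin{enumerate}
\item if the reproducing kernel Hilbert space embeds continuously in the Sobolev space $H^s([0,1]^p)$ with $s>p/2$, as for Mat\'ern kernels, then $\Delta_\gamma(D)=O\big((\gamma l^{*2})^{-p/(2s)}\big)$;
\item for a Gaussian kernel, $\Delta_\gamma(D)=O\big((\log(1/t)/\log\log(1/t))^{p}\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:sep} it is enough to bound $m=V_X(t)$.

1. The nonconstant labelings of a $t$-shattered set give $2^m-2$ functions $w\cdot\Psi+b$ with $\|w\|\le1$ and $|b|\le L$. Any two are at uniform distance at least $2t$. By the theorem of Birman and Solomjak~\cite{BS}, the unit ball of $H^s([0,1]^p)$, $s>p/2$, can be covered by $\exp(O(r^{-p/s}))$ balls of radius $r$ in the uniform norm. Discretizing $b$ as well, we cover our functions by $\exp(O(t^{-p/s}))$ balls of radius $t/2$. Each ball contains at most one of them, so $m=O(t^{-p/s})$.

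2. For bandwidth $\sigma$ take $\Psi(u)=e^{-v/2}\bigoplus_{j\ge0}(u/\sigma)^{\otimes j}/\sqrt{j!}$, where $v=\|u\|^2/\sigma^2\le p/\sigma^2$. The components with $j<q$ lie in a fixed subspace of dimension at most $q^p$. The rest has squared norm $e^{-v}\sum_{j\ge q}v^j/j!\le v^q/q!$. This is less than $t^2$ for some $q=O(\log(1/t)/\log\log(1/t))$. Now apply Corollary~\ref{cor:width}.
\end{proof}

In both cases the coreset bound is of order $(\gamma l^{*2})^{-1}$, and the exponent $p/(2s)$ is always less than $1$.

\subsection{Lower bounds}\label{sub:lower}

We now show that the quantity $V$, and the two scales in Theorem~\ref{thm:almost}, cannot be improved. The proofs use only that the normal is a balanced combination of data points, so they also cover coefficients of arbitrary sign.

\begin{theorem}\label{thm:lower}
Let $\Omega\subset\cH$ be bounded, $l>0$ and $0<\gamma<1/2$.
\begin{enumerate}
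\item If $V_\Omega(l)\ge2$, there is a labeling of an $l$-shattered subset of $\Omega$ for which every strictly separating hyperplane has more than $V_\Omega(l)/10$ support vectors.
\end{enumerate}
If $\Omega$ is convex and contains two points at distance at least $6l$, then:
\begin{enumerate}\setcounter{enumi}{1}
\item There is a data set $D$ in $\Omega$ with $l^*=l$ and $\Delta_\gamma(D)\ge V_\Omega(15\sqrt\gamma\,l)/4$.
\item There is a data set in $\Omega$, and an optimal solution of SVM-2 on it with exactly one outlier, for which the inequalities in part 2 of Theorem~\ref{thm:almost}, with $\|w_\alpha\|\le1$, require at least $V_\Omega(21\gamma l)/4$ support vectors.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Take an $l$-shattered set of size $m=V_\Omega(l)$. A nonconstant labeling needs at least two SVs, which settles the case $m<20$. Otherwise let $k=\lfloor m/10\rfloor$. The affine functions whose normal is a balanced combination of $k$ given points form a linear space of dimension at most $k$. Their sign patterns have VC dimension at most $k$, so by Sauer's lemma they realize at most $\sum_{j\le k}\binom mj$ labelings. The number of labelings realized with at most $k$ SVs is therefore at most
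\[
\binom mk\sum_{j\le k}\binom mj\le2^{2mH_2(1/10)}<2^m,
\]
where $H_2(1/10)<0.47$ is the binary entropy. Some labeling is missed. It is not constant, since $w=0$ realizes the constant labelings.

\emph{A construction for parts 2 and 3.} Fix $T>0$ and $0<g\le l$. Let $z_1,\dots,z_m\in\Omega$ be $T$-shattered, with $m=V_\Omega(T)$. Add two points of $\Omega$ at distance at least $6l$, and call the resulting finite set $Z$. Translations affect neither margins nor balanced combinations. We may thus assume that a pair of points realizing the diameter of $Z$ is $\pm Re$, with $\|e\|=1$ and $R\ge3l$. Then $|e\cdot z|\le R$ on the convex hull of $Z$. Let $\Pi$ be the orthogonal projection onto $e^\perp$. For $z$ in this hull and $|s|\le l$,
\begin{equation}\label{eq:inside}
\tfrac13\Pi z+se=\tfrac13z+\tfrac23\cdot\frac{3s-e\cdot z}{2}\,e\ \in\ \Omega,
\end{equation}
because $|3s-e\cdot z|\le2R$.

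We claim that half of the points remain shattered after projection. Let $U$ be the space of balanced combinations of $z_1,\dots,z_m$. Write the projection of $e$ onto $U$ as $\sum\nu_iz_i$ with $\nu$ balanced. Let $I$ consist of $r=\max\{1,\lfloor m/2\rfloor\}$ indices with the smallest $|\nu_i|$, so that $\sum_{i\in I}|\nu_i|\le\sum_{i\notin I}|\nu_i|$. Let $\delta$ be balanced and supported on $I$, and put $v=\sum\delta_iz_i$ and $s=e\cdot v$. Projecting $\Pi v=v-se$ onto $U$ and using Lemma~\ref{lem:shatter}, we obtain the claim:
\begin{equation}\label{eq:half}
\|\Pi v\|\ge T\|\delta-s\nu\|_1
\ge T\Big(\|\delta\|_1-|s|\sum_{i\in I}|\nu_i|+|s|\sum_{i\notin I}|\nu_i|\Big)\ge T\|\delta\|_1 .
\end{equation}

Let $\bar z$ be the mean of the $z_i$, $i\in I$. Our data set has the positive points $p_i$ and one negative point $q$, where
\[
p_i=\tfrac13\Pi z_i+ge\quad(i\in I),\qquad q=\tfrac13\Pi\bar z-ge .
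\]
They lie in $\Omega$ by (\ref{eq:inside}). The mean $\bar p$ of the $p_i$ satisfies $\bar p-q=2ge$. Every balanced combination of the data points can be written as
\[
w=\sum_{i\in I}\beta_i(p_i-q)=2gB\,e+\tfrac13\Pi\sum_{i\in I}\Big(\beta_i-\frac Br\Big)z_i,\qquad B=\sum_{i\in I}\beta_i .
\]
Suppose that at most $r/2$ of the $\beta_i$ are nonzero. The balanced vector $(\beta_i-B/r)_{i\in I}$ then has at least $r/2$ entries equal to $-B/r$, so its $\ell_1$ norm is at least $|B|$. By (\ref{eq:half}), $\|w\|^2\ge B^2(4g^2+T^2/9)$. Since $e\cdot w=2gB$, this gives
\begin{equation}\label{eq:angle}
e\cdot w\le\|w\|\Big(1+\frac{T^2}{36g^2}\Big)^{-1/2}.
\end{equation}
Consequently, a normal that violates (\ref{eq:angle}) has at least $(r+1)/2\ge m/4$ SVs.

\emph{Part 2.} Take $g=l$ and $T=15\sqrt\gamma\,l$. The margin of any $(w,b)$ is at most $w\cdot(\bar p-q)/(2\|w\|)=l\,(e\cdot w)/\|w\|$, and $(e,0)$ has margin $l$. So $l^*=l$, and margin $(1-\gamma)l$ requires $e\cdot w\ge(1-\gamma)\|w\|>0$. This violates (\ref{eq:angle}), because $(1-\gamma)^{-2}\le1+6\gamma<1+225\gamma/36$ for $0<\gamma<1/2$.

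\emph{Part 3.} Take $g=2\gamma l$ and $T=21\gamma l$. Average the constraints of SVM-2 over the $p_i$ and add the constraint at $q$. This shows that $\sum\xi_i\ge2l-2g\,(e\cdot w)\ge2l-2g$. Equality holds for $w^*=e$ and $b^*=l-g$, and then $q$ is the only outlier, with slack $2l-2g$. The same averaging of the inequalities in part 2 of Theorem~\ref{thm:almost} gives
\[
2g\,(e\cdot w)\ge2(1-\gamma)l-(2l-2g)=g .
\]
So $e\cdot w\ge1/2$ while $\|w\|\le1$. This violates (\ref{eq:angle}), because $T^2/(36g^2)=441/144>3$.
\end{proof}

\subsection{An algorithm}\label{sub:alg}

Lemma~\ref{lem:main} minimizes a nonconvex function, but its proof needs only local information. Algorithm~\ref{alg} exploits this for separable data. It adds a violating pair, in the manner of the greedy coreset methods~\cite{Clarkson,GJ}, and then prunes the support along directions of negative curvature. In this subsection $F$ is the function (\ref{eq:Phi}) with $c_i=1$, $\lambda=0$ and $\mu=\gamma/2$. An index is light if $0<\alpha_i<a=\gamma/(2\tau)$.

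\begin{algorithm}[ht]
\caption{SparseSVM$(D,\gamma,\tau)$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $D$, a separable data set with norms at most $L$.
\REQUIRE $\gamma\in(0,1)$, the distortion, and $\tau>0$, the curvature of the penalty.
\STATE $\alpha=0$.
\LOOP
\STATE Let $x_i$ be a positive point minimizing $w_\alpha\cdot x$, and $x_j$ a negative point maximizing it.
\STATE $v=1-w_\alpha\cdot(x_i-x_j)/2$ and $b=-w_\alpha\cdot(x_i+x_j)/2$.
\STATE If $v\le\gamma$, return $(\alpha,b)$.
\STATE \emph{Add:} increase $\alpha_i$ and $\alpha_j$ by $v/(4L^2)$.
\WHILE{some balanced $\delta$ supported on the light indices makes (\ref{eq:second}) negative}
\STATE \emph{Prune:} take the largest segment of the line $(\alpha_k+sy_k\delta_k)_k$ on which the light coordinates stay in $[0,a]$, and move to the endpoint with the smaller value of $F$.
\ENDWHILE
\STATE \emph{Rescale:} if $\|w_\alpha\|^2>\|\alpha\|_1$, multiply $\alpha$ by $\|\alpha\|_1/\|w_\alpha\|^2$.
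\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every $\tau>0$, Algorithm~\ref{alg} stops after at most $24L^2/(\gamma l^{*2})+1$ Add steps and returns a hyperplane with margin at least $(1-\gamma)l^*$. If $\tau=(V+1)\gamma l^{*2}$, where $V=V_X(\sqrt\gamma\,l^*)$, then $\alpha$ never has more than $5V+6$ positive entries.
\end{theorem}
\begin{proof}
Write $l=l^*$ and $w=w_\alpha$. Every step keeps $\alpha$ in $\cA$, so $l\|\alpha\|_1\le\|w\|$ as in (\ref{eq:weak}). Hence $G:=F(\alpha)+1/(2l^2)$ is nonnegative.

An Add step of length $s=v/(4L^2)$ has $v>\gamma$ and changes $F$ by at most
\[
-2sv+\gamma s+2L^2s^2\le-\frac{v^2}{8L^2}.
\]
A Prune step does not increase $F$, which is concave on the segment. It lowers the number of light indices, so the inner loop ends. A Rescale step minimizes $\frac12\|w\|^2-\|\alpha\|_1$ along the ray through $\alpha$ and does not increase the penalty. So it does not increase $F$ either.

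At line 3 we always have $\|w\|^2\le\|\alpha\|_1\le\|w\|/l$. Thus $\|w\|\le1/l$ and $\|\alpha\|_1\le1/l^2$. Also $y_k(w\cdot x_k+b)\ge1-v$ for all $k$. This proves the claim about the margin of the output. By optimality of $l$, it also shows that $1-v\le l\|w\|$. So when $v>\gamma$,
\[
G\le\frac{1-l^2\|w\|^2+\gamma}{2l^2}\le\frac{2v+\gamma}{2l^2}\le\frac{3v}{2l^2}.
\]
Each round therefore lowers $G$ by at least $G^2/M$, where $M=18L^2/l^4$. It raises $1/G$ by at least $1/M$, so $G\le M/N$ after $N$ rounds. For $N=\lceil12L^2/(\gamma l^2)\rceil$ this gives $G\le3\gamma/(2l^2)$. Every later round lowers $G$ by at least $\gamma^2/(8L^2)$, so there are at most $12L^2/(\gamma l^2)$ later rounds.

When the inner loop ends, the light points are $\tau$-spread. For the stated $\tau$ there are at most $V$ of them, by Lemma~\ref{lem:spread}. Moreover $F\le0$ gives $\frac12\|w\|^2\le\|\alpha\|_1\le\|w\|/l$, so $\|\alpha\|_1\le2/l^2$. Hence at most $2/(al^2)=4(V+1)$ indices are heavy. Rescaling leaves the support unchanged, and the next Add step enlarges it by at most two.
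\end{proof}

With this $\tau$, a round costs $O(nV)$ kernel evaluations and $O(V)$ eigenvector computations on matrices of order $O(V)$.

\paragraph{Determination of $\tau$:} Only the bound on the support depends on $\tau$. By the same proof, any value between the stated one and twice that value gives at most $9V+10$ positive entries. It is therefore enough to try powers of two and keep the sparsest output.

\section{Regression}\label{sec:reg}

Let the labels $y_i$ now be real, and fix a tube width $\epsilon>0$ and a penalty $C>0$.

\noindent\textbf{SVR:}
\[
\min_{w,b,\xi}\ \tfrac12\|w\|^2+C\sum_i\xi_i\qquad\text{s.t.}\quad|w\cdot x_i+b-y_i|\le\epsilon+\xi_i,\quad\xi_i\ge0 .
\]
The SVs of a balanced expansion $w=\sum\beta_ix_i$ are the points with $\beta_i\ne0$. For a solution of norm $W$ and a tube widened to $(1+\gamma)\epsilon$, the bound stated in~\cite{JSBH} is $2\big((W^2+L^2)/(\gamma\epsilon)\big)^2\log(4n/\delta)+\kappa n$. The next theorem replaces it by a bound that is tight on every domain, convex or not.

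\begin{theorem}\label{thm:reg}
Let $W,\gamma>0$.
\begin{enumerate}
\item Let $(w^*,b^*,\xi^*)$ be feasible for SVR, with $\|w^*\|\le W$. There is a regressor $(w,b)$ with $\|w\|\le W$ and at most $k_X(\gamma\epsilon/W)$ support vectors such that $|w\cdot x_i+b-y_i|\le(1+\gamma)\epsilon+\xi_i^*$ for all $i$.
\item Let $\Omega$ be bounded and $m=V_\Omega(2\gamma\epsilon/W)\ge2$. There is a data set in $\Omega$ that fits in an $\epsilon$-tube with $\|w^*\|\le W$, and on which every $(1+\gamma)\epsilon$-tube needs more than $m/10$ support vectors.
\end{enumerate}
\end{theorem}
\begin{proof}
1. List each $x_i$ twice, with labels $\sigma=\pm1$ and targets $(\sigma y_i-\epsilon-\xi_i^*)/W$. The pair $(w^*,b^*)/W$ meets these targets. Apply Lemma~\ref{lem:main} with $\eta=\gamma\epsilon/W$, note that $t\ge\eta$, and multiply the result by $W$.

2. Put $T=2\gamma\epsilon/W$. Take the $T$-shattered points $z_1,\dots,z_m$ and the labeling $\sigma$ given by part 1 of Theorem~\ref{thm:lower}. By Lemma~\ref{lem:shatter}, the linear functional $\sum\delta_iz_i\mapsto WT\sum\delta_i\sigma_i$ on balanced combinations is well defined and has norm at most $W$. Let $w^*$ represent it. Then $w^*\cdot z_i+b^*=2\gamma\epsilon\sigma_i$ for all $i$ and a suitable $b^*$. So the labels $y_i=(1+2\gamma)\epsilon\sigma_i$ fit in an $\epsilon$-tube. Any regressor within $(1+\gamma)\epsilon$ of these labels has sign $\sigma_i$ at $z_i$, and hence has more than $m/10$ SVs.
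\end{proof}

\section{Conclusions}\label{sec:concl}

The number of support vectors needed to approximate an SVM is controlled by the margin VC dimension of the data. The relevant scale is $\sqrt\gamma\,l$ for separable classification, $\gamma l$ when slacks must be preserved, and $\gamma\epsilon/W$ for regression. All three bounds come from the first and second order conditions for a concavely penalized dual. They are optimal up to absolute constants in value and scale, on convex domains for classification and on all domains for regression.

Two questions remain open. On a non-convex domain, such as the image of a feature map, our lower bound for classification matches the upper bound only for fixed $\gamma$. Also, we do not know whether the scale $\sqrt\gamma\,l^*$ can be reached in Corollary~\ref{cor:retrain}, where the hyperplane must be the exact SVM of the chosen subset.

\begin{thebibliography}{99}
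\bibitem{BDW} J.~L. Balc\'azar, Y.~Dai and O.~Watanabe. A random sampling technique for training support vector machines. \emph{Proc. ALT}, 2001.
\bibitem{Belkin} M.~Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. \emph{Proc. COLT}, 2018. arXiv:1801.03437.
\bibitem{BS} M.~\v{S}. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sbornik} 2:295--317, 1967.
\bibitem{Clarkson} K.~L. Clarkson. Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm. \emph{ACM Trans. Algorithms} 6(4):63, 2010.
\bibitem{CSS} A.~Cotter, S.~Shalev-Shwartz and N.~Srebro. Learning optimally sparse support vector machines. \emph{Proc. ICML}, 2013.
\bibitem{FMS} G.~M. Fung, O.~L. Mangasarian and A.~J. Smola. Minimal kernel classifiers. \emph{J. Mach. Learn. Res.} 3:303--321, 2002.
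\bibitem{GJ} B.~G\"artner and M.~Jaggi. Coresets for polytope distance. \emph{Proc. SoCG}, 33--42, 2009.
\bibitem{HKS} S.~Hanneke, A.~Kontorovich and M.~Sadigurschi. Sample compression for real-valued learners. \emph{Proc. ALT}, 2019. arXiv:1805.08254.
\bibitem{HRZ} S.~Har-Peled, D.~Roth and D.~Zimak. Maximum margin coresets for active and noise tolerant learning. \emph{Proc. IJCAI}, 2007.
\bibitem{JSBH} V.~Jethava, K.~Suresh, C.~Bhattacharyya and R.~Hariharan. RandSVM: a randomized algorithm for training support vector machines on large datasets. arXiv preprint, September 2009.
\bibitem{LYLY} H.~Liu, T.~Yao, R.~Li and Y.~Ye. Folded concave penalized sparse linear regression: sparsity, statistical performance, and algorithmic theory for local solutions. \emph{Math. Program.} 166:207--240, 2017.
\bibitem{MS} S.~Mendelson and G.~Schechtman. The shattering dimension of sets of linear functionals. \emph{Ann. Probab.} 32:1746--1770, 2004.
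\bibitem{SWH} G.~Santin, T.~Wenzel and B.~Haasdonk. On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. arXiv:2307.09811, 2023.
\bibitem{SX} J.~W. Siegel and J.~Xu. Optimal convergence rates for the orthogonal greedy algorithm. \emph{IEEE Trans. Inform. Theory} 68(5), 2022.
\bibitem{Vapnik} V.~N. Vapnik. \emph{The Nature of Statistical Learning Theory}. Springer, 1995.
\bibitem{Zhang} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38(2):894--942, 2010.
\end{thebibliography}

\end{document}
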